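# Elementary Proofs of the Computational Limits and Efficiency Criteria of Visual Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Autoregressive ($\mathsf{VAR}$) models build an image one scale at a time. If the last token map has side $n$, direct evaluation takes $n^{4+o(1)}$ time. Ke, Li, Liang, Sha, Shi and Song identified a threshold for faster evaluation. Their argument imports the hardness of approximate nearest neighbor search and optimal polynomial approximations of the exponential. We give short proofs that use neither.

Let $d=O(\log n)$ be the hidden dimension, and let $R$ bound the entries of all queries, keys and values.

- **Hardness.** Let $R=c\sqrt{\log n}$ for any constant $c>0$, and let the last step have an arbitrary input. Then error $1/\mathrm{poly}(n)$ requires $n^{4-o(1)}$ time under the Orthogonal Vectors Hypothesis, and hence under $\mathsf{SETH}$. The proof expands one product of linear factors.
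- **Algorithm.** If $R=o(\sqrt{\log n})$, then error $n^{-\omega(1)}$ is attainable in $n^{2+o(1)}$ time. All steps but the last are computed exactly, and Taylor's formula handles the rest.

We also show that the lower bound needs its freedom of input. Started from a single token, with edge-replicating interpolation, the model can be evaluated in $O(n^2\log^3 n)$ operations for every $R$.

## 1 Introduction

Autoregressive image generators traditionally emit one token at a time. The $\mathsf{VAR}$ model [TJY+24] instead emits a whole token map in each step, moving from coarse scales to fine ones. Its last step applies attention to $\Theta(n^2)$ tokens, which makes the running time quartic.

Ke et al. [KLL+25] state that the cost drops to almost quadratic when $R=o(\sqrt{\log n})$, and that it stays essentially quartic when $R=\Theta(\sqrt{\log n})$. Both halves invoke the attention theorems of Alman and Song [AS23]. Those rest on a PCP-based hardness theorem [Rub18] and on sharp results in approximation theory [AA22]. The upper bound also tracks errors through $\Theta(\log n)$ layers. This suggests the following question:

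> *Can the threshold for $\mathsf{VAR}$ models be proved from first principles?*

We show that it can.

- **Computational Limits.** We use the coefficients of a polynomial as attention values, so that every non-orthogonal pair of Boolean vectors cancels exactly. The generated image is then nonzero if and only if an orthogonal pair exists.
- **Provably Efficient Criteria.** Every token map before the last step is constant. Only $O(1)$ attention layers therefore need to be approximated, and one estimate covers them all.

The only outside result we use is the standard reduction from satisfiability to Orthogonal Vectors.

### 1.1 Our Results

The two proofs in [KLL+25] concern different inputs. The algorithm starts from a single token. The hardness proof applies a worst-case attention bound to the last step, and so treats the input of that step as arbitrary. We cover both with one problem, in which a given matrix $E$ is added to the input of the last step. The single-token model is the case $E=0$.

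Our first result corresponds to Theorem 1.1 of [KLL+25].

**Theorem 1.1** (Lower bound, informal version of Theorem 4.5). *Let $d=O(\log n)$ and $R=c\sqrt{\log n}$, for any constant $c>0$. Under $\mathsf{SETH}$, or just the Orthogonal Vectors Hypothesis, the output image cannot be approximated within $1/\mathrm{poly}(n)$ in $O(n^{4-\Omega(1)})$ time.*

Our second result corresponds to Theorem 1.2 of [KLL+25].

**Theorem 1.2** (Upper bound, informal version of Theorem 5.3). *Let $d=O(\log n)$ and $R=o(\sqrt{\log n})$, with attention normalized as in [AS23]. The output image can be approximated within $n^{-\omega(1)}$ in $n^{2+o(1)}$ time. If $E=0$, then $O(n^2\log^3 n)$ operations suffice for every $R$, with or without normalization.*

By the last sentence, the conclusion of Theorem 1.1 is false if one insists on $E=0$. This uses edge replication at the border of a map, where [KLL+25] leaves interpolation undefined. We therefore prove the lower bound in the sense in which its original proof uses it.

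**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the lower bound, and Section 5 proves the upper bound. Section 6 examines the modeling conventions, and Section 7 concludes.

## 2 Related Work

### 2.1 Hardness of Attention

**Earlier reductions.** Conditional lower bounds for attention begin with [KWH23]. Alman and Song [AS23] reach $R=\Theta(\sqrt{\log n})$ through approximate nearest neighbor search [Rub18]. Haverbeck et al. [HAP+26] extend that route to constant error, which we do not obtain. Gupta et al. [GHS+25, Theorem 5.7] prove hardness in logarithmic dimension for unnormalized attention with constant entries. After normalization this gives $R=\Theta(\sqrt d)$.

These results concern one layer whose entire output is visible, and their constant in $R$ may depend on the exponent being ruled out. Our reduction works for every constant. It is deterministic, makes one call, needs no gap problem and recovers no softmax denominator. It only asks whether the output is zero, which lets it pass through the decoder.

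**The closest technique.** Evaluating a kernel at several scales and combining the results linearly is an idea of Alman, Chu, Schild and Song [ACSS20], refined in [AG24]. They recover distance counts by inverting a matrix, whose determinant they must estimate. Lemma 4.4 adapts their idea. We write the one combination we need as an explicit product, and let the attention layer form it.

**The hypothesis.** Preprints from October 2026 refute $\mathsf{SETH}$ [Ope26, Cla26]; see [Agg26] for an account. This makes statements conditional on it vacuous, and we make no use of that fact. Our reduction starts from the weaker Orthogonal Vectors Hypothesis, which to our knowledge remains open. Huang and Chen [HC26] note that the earlier attention bounds also hold under it.

### 2.2 Acceleration via Low-rank Approximation

Truncated series for kernel sums go back at least to the fast Gauss transform [GS91]. They are used in logarithmic dimension in [ACSS20], and [AS23] applies polynomial factorizations to attention. Superpolynomially small error is also known [SM26]. Lemma 5.2 is this standard method, proved in full. What is new in our upper bound is that the method is needed only a constant number of times.

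## 3 Model Formulation

Section 3.1 fixes notation, Section 3.2 defines the layers, and Section 3.3 assembles the three stages of [KLL+25].

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ for the largest absolute entry. Logarithms are natural. A quantity is *negligible* if it is $n^{-\omega(1)}$ uniformly over all inputs. Throughout, $n$ is sufficiently large.

A *map* of side $h$ is an $h\times h$ array of row vectors, called tokens. It is *constant* if all its tokens are equal. As in [KLL+25], arithmetic operations and exponentials have unit cost. The instances in Theorem 4.5 have $O(\log n)$-bit entries, so that reduction also works on a word RAM.

### 3.2 Layers

Fix a kernel $W:\mathbb R\to[0,1]$ with $W(0)>0$.

**Definition 3.1** (Up-interpolation). A map $X$ of side $h$ is enlarged to side $h'\ge h$ by
$$\phi_{\rm up}(X)_{i,j}=\sum_{s,t=-1}^{2}W(s)W(t)\,X_{\lceil ih/h'\rceil+s,\ \lceil jh/h'\rceil+t}.$$
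An index outside $[h]$ is replaced by the nearest index in $[h]$.

**Definition 3.2** (Attention). For tokens $x_1,\dots,x_L$, let $q_i=x_iW_Q$, $k_i=x_iW_K$ and $v_i=x_iW_V$. Then
$$\mathsf{Attn}(X)_i=\frac{\sum_j e^{\langle q_i,k_j\rangle/\tau}\,v_j}{\sum_j e^{\langle q_i,k_j\rangle/\tau}}.$$
We call $\langle q_i,k_j\rangle/\tau$ a *logit*.

The definition in [KLL+25] has $\tau=1$, while the theorems it imports from [AS23] have $\tau=d$. We treat both.

**Definition 3.3** (Convolution). A convolution applies one affine function to the $3\times3$ window around each position, with zero padding.

### 3.3 Overall Architecture

Fix an integer $\alpha\ge2$, and let $n=\alpha^{K-1}$. A pyramid of depth $\ell$ is a list of maps of sides $1,\alpha,\dots,\alpha^{\ell-1}$, with tokens in $\mathbb R^d$. Let $L_\ell$ be its number of tokens, so that $n^2\le L_K\le2n^2$. Attention acts on all tokens of a pyramid together.

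**Stage 1: Token maps.** Let $\Phi(X_1,\dots,X_\ell)=(X_{\rm init},\phi_{\rm up}(X_1),\dots,\phi_{\rm up}(X_\ell))$, where each side is multiplied by $\alpha$. Starting from the single token $Z_0=X_{\rm init}$, put
$$Z_\ell=\Phi(\mathsf{Attn}_\ell(Z_{\ell-1}))\qquad(\ell\in[K-1]).$$
The output of the stage is $\mathsf{Attn}_K(Z_{K-1}+E)$.

**Stage 2: Feature map.** The first $K-1$ maps are up-interpolated to side $n$. Each of the $K$ maps passes through a convolution, and the results are added.

**Stage 3: Decoder.** A fixed sequence of $O(1)$ layers, each with $O(d)$ channels, produces the image. Each layer is a convolution, an attention layer, an up-interpolation by a constant factor, or a residual addition.

**Definition 3.4** (The problem $\mathsf{VAR}(n,d,R,\delta)$). The input consists of $X_{\rm init}$, $E$ and all weights, with entries of magnitude at most $\mathrm{poly}(n)$. It is promised that all queries, keys and values in the exact computation have entries in $[-R,R]$. The task is to output the image with entrywise error at most $\delta$.

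## 4 Computational Limits

Section 4.1 states the hypotheses. Section 4.2 builds an attention layer that detects orthogonal pairs, and Section 4.3 places it in the model.

### 4.1 Hardness Hypotheses

**Hypothesis 4.1** ($\mathsf{SETH}$ [IP01]). For each $\gamma>0$ there is a $k$ for which $k$-SAT on $N$ variables has no randomized $O(2^{(1-\gamma)N})$-time algorithm.

In Orthogonal Vectors ($\mathsf{OV}$), we are given $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^m$ and must decide whether $\langle a_i,b_j\rangle=0$ for some $i,j$.

**Hypothesis 4.2** ($\mathsf{OVH}$). For each $\gamma>0$ there is a $c'$ for which $\mathsf{OV}$ with $m=\lceil c'\log N\rceil$ has no randomized $O(N^{2-\gamma})$-time algorithm.

**Lemma 4.3** ([Wil05], with the sparsification lemma of [IPZ01]). *$\mathsf{SETH}$ implies $\mathsf{OVH}$.*

### 4.2 Attention Detects Orthogonal Pairs

The next lemma is the heart of the lower bound.

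**Lemma 4.4** (Exact cancellation). *Take an $\mathsf{OV}$ instance. Let $d=2m+1$, $L\ge N(m+1)$, $0<\rho\le\sqrt\tau$ and $\eta=\rho^2/\tau$. In $L\cdot\mathrm{poly}(m)$ time we can construct $L$ tokens and an attention layer such that:*

- *Queries and keys are bounded by $\rho$, and values by $2^{-m}$.*
- *The output is nonnegative, and vanishes outside the first channel.*
- *If there is no orthogonal pair, the output is zero. Otherwise some entry is at least $(\eta/60)^m/L$.*

*Proof.* Let $\theta=\eta/m$, and expand
$$P(z)=\prod_{s=1}^m\frac{e^{\theta s}-z}{8}=\sum_{t=0}^m p_tz^t .$$
Then
$$\sum_t|p_t|\le\Big(\frac{e+1}{8}\Big)^m\le2^{-m},\qquad P(1)\ge m!\Big(\frac\theta8\Big)^m\ge\Big(\frac{\eta}{8e}\Big)^m.\tag{1}$$
The first bound uses $\theta s\le1$. The second uses $e^x-1\ge x$ and $m!\ge(m/e)^m$.

For $j\in[N]$ and $0\le t\le m$, create the token
$$\big(p_t,\ a_j,\ \tfrac tm b_j\big).$$
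Fill the remaining positions with $(0,a_1,0)$. Choose the weights so that a token $(p,a,b)$ has value $p$, query $\rho a$ and key $\rho b$, each padded with zeros.

Every query equals some $\rho a_i$, and every $i$ occurs. The logit of this query against token $(j,t)$ is $\theta t\langle a_i,b_j\rangle\in[0,m]$. A filler contributes logit $0$ and value $0$. So the denominator of the output lies in $[L,Le^m]$, and its numerator is
$$\sum_{j=1}^N\sum_{t=0}^m p_t\,e^{\theta t\langle a_i,b_j\rangle}
=\sum_{j=1}^N P\big(e^{\theta\langle a_i,b_j\rangle}\big)
=P(1)\cdot\#\{j:\langle a_i,b_j\rangle=0\}.\tag{2}$$
The last step holds because $P$ vanishes at $e^{\theta},e^{2\theta},\dots,e^{m\theta}$. The lemma follows from (1), (2) and $8e^2<60$. ∎

### 4.3 Computational Limits of $\mathsf{VAR}$ Models

It remains to carry the difference between zero and positive through to the image.

**Theorem 4.5** (Lower bound, formal version of Theorem 1.1). *Assume $\mathsf{SETH}$ or $\mathsf{OVH}$. Fix $\alpha$, $W$, the sequence of decoder layers, and either choice of $\tau$. For all $\epsilon,c>0$ there is a $C$ such that no randomized algorithm solves $\mathsf{VAR}(n,d,c\sqrt{\log n},n^{-C})$ for all $d\le C\log n$ in $O(n^{4-\epsilon})$ time.*

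*Proof.* We may assume $\epsilon<1$ and, by Lemma 4.3, $\mathsf{OVH}$. Take an $\mathsf{OV}$ instance in the dimension that $\mathsf{OVH}$ provides for $\gamma=\epsilon/4$. Append zero coordinates to make $m=\Theta(\log N)$ a power of two. Let $n$ be the least power of $\alpha$ with $n^2\ge N(m+1)$, and put $R=c\sqrt{\log n}$.

**Part 1: Stage 1.** Let $\rho$ be the largest power of two not exceeding $\min\{R,\sqrt\tau\}$. Since $\tau\le d=2m+1=O(\log n)$, we have $\eta=\Omega(1)$. Set $X_{\rm init}$ and the weights of the first $K-1$ layers to zero, so that $Z_{K-1}=0$. Take $E$ and $\mathsf{Attn}_K$ from Lemma 4.4 with $L=L_K$. The output is nonnegative. It is zero if there is no orthogonal pair, and otherwise has an entry of size at least $n^{-O(1)}$.

**Part 2: Stages 2 and 3.** Let every convolution copy the first channel of its center token and erase the other channels. In every decoder attention layer, let $W_Q=W_K=0$ and let $W_V$ keep the first channel. Such a layer replaces that channel by its mean.

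All operations are now linear with nonnegative coefficients. Consider their effect on the largest entry of a nonnegative map.

- Copying and adding do not decrease it.
- Up-interpolation keeps at least a $W(0)^2$ fraction of it, since every input position is the $s=t=0$ term of some output position.
- Averaging keeps an $\Omega(n^{-2})$ fraction of it.

The depth of these two stages is constant. Hence there is a constant $C_0$ such that the image is zero if there is no orthogonal pair, and has an entry at least $n^{-C_0}$ otherwise.

The two stages also enlarge $\|\cdot\|_\infty$ by a factor of at most $O(K)$. All decoder values are therefore $O(K2^{-m})\le R$, and the promise holds.

**Part 3: Deciding $\mathsf{OV}$.** The image is linear in the $p_t$, and changing them by at most $\delta$ changes it by $O(K\delta)$. So we may truncate them to $O(\log n)$ bits while moving the image by at most $n^{-C_0-1}$. All other inputs already have $O(\log n)$ bits.

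Choose $C\ge C_0+1$ with $d\le C\log n$. Run the supposed algorithm, and accept if some entry exceeds $n^{-C_0}/2$. This decides $\mathsf{OV}$ in time
$$O(n^{4-\epsilon})=O\big((N\log N)^{2-\epsilon/2}\big)=O(N^{2-\epsilon/4}),$$
which contradicts $\mathsf{OVH}$. ∎

## 5 Provably Efficient Criteria

Section 5.1 computes the first $K-1$ steps exactly. Section 5.2 approximates one attention layer, and Section 5.3 combines the two. Throughout, $d=O(\log n)$.

### 5.1 Running Time

Suppose the input tokens of an attention layer form $G$ known classes of equal tokens, of sizes $N_1,\dots,N_G$. Then every token of class $r$ has the output
$$\frac{\sum_{s=1}^G N_s\,e^{\langle q_r,k_s\rangle/\tau}\,v_s}{\sum_{s=1}^G N_s\,e^{\langle q_r,k_s\rangle/\tau}},\tag{3}$$
and all $G$ outputs cost $O(Gd^2+G^2d)$ operations.

**Lemma 5.1** (Constant maps). *Every map of $Z_{K-1}$ is constant, and its $K$ defining tokens can be computed in $O(\log^4n)$ operations. If $E=0$, the same holds for the output of Stage 1.*

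*Proof.* The map $Z_0$ is constant. By (3), with one class per map, attention keeps every map of a pyramid constant. Up-interpolation sends a constant map with token $x$ to the constant map with token $(\sum_{s=-1}^2W(s))^2x$. So we need to store only one token per map. There are at most $K=O(\log n)$ steps, and each costs $O(Kd^2+K^2d)$. ∎

### 5.2 Error Propagation Analysis

We handle the error in the input and the error of the approximation together.

**Lemma 5.2** (One attention layer). *Let $\tau=d$ and $R=o(\sqrt{\log n})$. Consider an attention layer with $O(n^2)$ tokens, $d'=O(d)$ channels and weights of magnitude $\mathrm{poly}(n)$. Suppose its exact queries, keys and values are bounded by $R$. Given its input with negligible error, we can compute its output with negligible error in $n^{2+o(1)}$ time.*

*Proof.* Compute $q_i',k_j',v_j'$ from the approximate input. These vectors, and the logits $z'_{ij}=\langle q'_i,k'_j\rangle/d$, differ negligibly from the exact $q_i,k_j,v_j,z_{ij}$. In particular $|z'_{ij}|\le B:=1+d'R^2/d=o(\log n)$. Put
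$$f=\frac{\log n}{B},\qquad g=\Big\lceil\frac{\log n}{\sqrt{\log f}}\Big\rceil,\qquad T(z)=\sum_{u<g}\frac{z^u}{u!}.$$
Note that $f\to\infty$ and $f\le\log n$. For each $i$ we output $\sum_jT(z'_{ij})v'_j\big/\sum_jT(z'_{ij})$.

**Part 1: Error.** For $|z|\le B$,
$$|T(z)e^{-z}-1|\le e^{2B}(eB/g)^g\le e^{2B}f^{-g/2}\le n^{o(1)-\frac12\sqrt{\log f}}.$$
The first step is Taylor's theorem with $g!\ge(g/e)^g$. The second uses $eB/g\le e\sqrt{\log f}/f\le f^{-1/2}$. The third uses $B=o(\log n)$ and the definition of $g$.

Thus $T(z'_{ij})=(1\pm\xi)e^{z_{ij}}$ for a negligible $\xi$. After normalization, each weight is positive and within a factor $1\pm O(\xi)$ of the exact one. The output error is at most $O(\xi R)+\max_j\|v'_j-v_j\|_\infty$, which is negligible.

**Part 2: Time.** In multi-index notation, the multinomial theorem gives
$$T(\langle q,k\rangle/d)=\sum_{|\mu|<g}\frac{q^\mu k^\mu}{d^{|\mu|}\,\mu!}.$$
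Since $d'/g=O(\sqrt{\log f})$, the number of terms is at most
$$\binom{d'+g}{g}\le\big(e(1+d'/g)\big)^g=n^{O(\log\log f/\sqrt{\log f})}=n^{o(1)}.$$
Compute $\sum_j(k'_j)^\mu$ and $\sum_j(k'_j)^\mu v'_j$ once for each $\mu$, in $n^{2+o(1)}$ total time. Each output token then costs $n^{o(1)}$. ∎

### 5.3 Existence of an Almost Quadratic Time Algorithm

We can now evaluate the whole model.

**Theorem 5.3** (Upper bound, formal version of Theorem 1.2). *Let $d=O(\log n)$.*

1. *If $\tau=d$ and $R=o(\sqrt{\log n})$, then $\mathsf{VAR}(n,d,R,\delta)$ can be solved deterministically, for a negligible $\delta$, in $n^{2+o(1)}$ time.*
2. *If $E=0$, the image can be computed exactly in $O(n^2\log^3n)$ operations, for every $R$ and either choice of $\tau$.*

*Proof.* Direct evaluation of Stage 2 and of the decoder layers other than attention costs $O(Kn^2d^2)=O(n^2\log^3n)$.

**Part 1.** Compute $Z_{K-1}+E$ by Lemma 5.1. What remains is a constant number of attention layers and affine maps, counting Stage 2 as one affine map. Each affine map enlarges errors by at most a factor $\mathrm{poly}(n)$. Apply Lemma 5.2 to each attention layer. Each of these $O(1)$ operations keeps the error negligible.

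**Part 2.** Call a map *$w$-framed* if its tokens agree outside the outermost $w$ rows and columns on each side. By Lemma 5.1, Stage 1 outputs constant maps, so Stage 2 outputs a $1$-framed map.

A convolution increases $w$ by at most one. Up-interpolation by a constant factor changes $w$ to $O(w+1)$. An addition takes the larger of two widths, and attention preserves $w$ by (3).

Hence every decoder map is $O(1)$-framed and has side $O(n)$. Its tokens form $O(n)$ classes: the interior, and each position of the frame. By (3), each attention layer costs $O(n^2d)$. ∎

## 6 Discussion

The proofs of the main theorems are complete. This section explains the role of the three conventions in Section 3.

**Normalization.** For $\tau=1$, the proof of Theorem 4.5 has $\rho=1$ and works already with $R=1$. Under $\mathsf{OVH}$, Theorem 5.3(1) therefore cannot hold for unnormalized attention with arbitrary $E$. The unnormalized single-token model displayed in [KLL+25] is covered by Theorem 5.3(2).

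**The border.** All our proofs remain valid if interpolation uses reflection or wrap-around. With zero padding, Theorem 4.5 is unchanged but Lemma 5.1 can fail.

In that case Theorem 5.3(1) still follows from the $O(\log n)$-bit assumption in [KLL+25, Lemma 5.4]. We read it as saying that all exact attention outputs are multiples of $2^{-b}$ for a known $b=O(\log n)$. Apply Lemma 5.2 in each of the $K$ steps and round to that grid, which removes the error. Without this assumption we make no upper-bound claim for zero padding.

**Depth.** The induction in [KLL+25, Lemma B.7] loses a superconstant factor in each of $\Theta(\log n)$ steps. By itself it does not give error $1/\mathrm{poly}(n)$. The next proposition shows that bounded entries alone cannot close this gap, which is why $E$ enters only in the last step.

**Proposition 6.1.** *Assume $\mathsf{OVH}$ in the unit-cost model. Let $\tau=d$, $W(0)=1$ and $W(-1)=W(1)=W(2)=0$. If $E$ may be added before any one step of Stage 1, the lower bound of Theorem 4.5 holds even for $R=\sqrt{\log n/\log\log n}$.*

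*Proof.* Follow the proof of Theorem 4.5 without truncation, but insert the instance at step $K-J$, where $J=\lceil\epsilon K/8\rceil$. Take the least $K$ with $L_{K-J}\ge N(m+1)$. Then $n^{2-\epsilon/4}=\Theta(N\log N)$, so again $n^{4-\epsilon}=O(N^{2-\epsilon/4})$.

Now $\eta=\Theta(1/\log\log n)$. By (2), the outputs of that step lie in $[0,P(1)]$. They vanish if there is no orthogonal pair, and otherwise their mean in the first channel is at least $P(1)/\mathrm{poly}(n)$. By (1) and $m/J=O(1)$, the number $\beta=P(1)^{-1/J}$ satisfies $1\le\beta\le(\log\log n)^{O(1)}\le R$.

Let each of the remaining $J$ layers average the first channel and multiply it by $\beta$. All values stay at most $\beta^JP(1)=1$. The map $\Phi$ copies each token $\alpha^2$ times and adds one zero token, so it keeps at least half of the mean. The output of Stage 1 is thus zero in the first case, and has an entry at least $2^{-J}/\mathrm{poly}(n)=n^{-O(1)}$ in the second. The rest of the proof is unchanged. ∎

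## 7 Conclusion

The threshold $R=\Theta(\sqrt{\log n})$ for $\mathsf{VAR}$ models follows from three elementary facts. A polynomial with prescribed roots makes attention detect orthogonal pairs. Attention and interpolation preserve constant maps. A Taylor polynomial of degree $o(\log n)$ has only $n^{o(1)}$ monomials in logarithmic dimension. The resulting lower bound holds for every constant in $R$, for every decoder of the stated form, and under a weaker hypothesis than $\mathsf{SETH}$.
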